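# The Price of Consent in Network Formation Games with Credible Threats

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Internet formation game of Meirom, Mannor and Orda, a link requires the consent of both its ends, but the active player may cut its links and then approach myopic partners one at a time. We ask what the partners' right to refuse costs that player. For a common link cost, arbitrary node weights and an arbitrary network, the answer is at most two hops per destination. If the player may compensate its partners, it is at most one hop, payments included. Both constants are tight. We then study the networks at which this process, without transfers, is at rest. Their worst-case price of anarchy, over games with at most $N$ players and a common link cost, is $2^{\Theta(\sqrt{\log N})}$. The lower bound holds for identical players, whose price of anarchy at link cost $c\ge1$ would be at most $3/2$ if no consent were needed.

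## 1 Introduction

Two Autonomous Systems (ASs) of the Internet are linked only if both agree. An AS may therefore know exactly which neighbors it wants and still be unable to get them. Network formation games allow us to measure this obstacle.

In the game of Fabrikant et al. [6], players buy links unilaterally and pay for their distances to all others. Its price of anarchy is $2^{O(\sqrt{\log N})}$ [5], and Alimi et al. [2] recently proved a lower bound of $\Omega(\sqrt{\log N/\log\log N})$. Corbo and Parkes [4] introduced mutual consent, under which the worst-case price of anarchy of pairwise-stable networks is $\Theta(\sqrt N)$ [4, 5]. Friedrich et al. [7] allowed richer moves, among them the replacement of a whole neighborhood, provided that every new partner gains from the complete change. Their improved bounds concern trees or, on general graphs, coalitions of unlimited size.

Meirom, Mannor and Orda [10] introduced players of different importance, together with a different way of negotiating. Under their Dynamic Rule #2a, the active player carries out a plan of many acts, which may temporarily hurt it, while each partner judges only the offer in front of it. They observed that a player who disconnects itself can force one link of its choice, and they used this threat to analyze networks that grow from scratch. Breaking a link to improve one's bargaining position also appears in [3], and the sequencing of negotiations is studied in economics [11].

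The threat secures a single link. Once reconnected, the player can be refused again. We therefore ask how close a player in an *arbitrary* network can come to the cost it would have if nobody could refuse it. We call the gap the *price of consent*. To our knowledge, it has not been studied.

Our main contributions, stated for a common link cost and arbitrary node weights, are the following.

- The price of consent is at most two hops per destination, and at most one hop with monetary transfers. The corresponding ratios are $3$ and $3/2$. For identical players with link cost at least one, they are $2$ and $4/3$. All these bounds are tight.
- Without transfers, every rest point of Rule #2a costs at most $2^{O(\sqrt{\log N})}$ times the optimum. This improves on the $\Theta(\sqrt N)$ of pairwise stability, on general graphs and without coalitions.
- We construct rest points with identical players whose cost is $2^{\Omega(\sqrt{\log N})}$ times the optimum. Without the need for consent, the ratio in the same games would be at most $3/2$.

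The construction uses Sierpiński graphs [8], following the discovery of Lavrov, Loh and Messegué [9] that graphs of this kind can place almost all pairs at one very large distance. Schlegel [12] applied their graphs to the max-distance game and noted that his construction does not give equilibria when distances are summed. Our new step makes every link indispensable to both of its ends. Rest points differ from the equilibria of the unilateral game, and we make no claim about the latter.

Section 2 presents the model. Section 3 analyzes a single turn, Section 4 treats the rest points, and Section 5 concludes. The construction is given in full in the appendix.

## 2 Model

There are $N\ge3$ players. Player $j$ has a weight $w_j>0$, which is its importance to all the others, and a link cost $c_j>0$. In [10], major players have weight $A>1$ and minor players have weight $1$. Players are *identical* if all weights are $1$. Unless stated otherwise, all link costs equal a common value $c$.

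We write $w(X)$ for the weight of a set $X$, $W$ for the total weight, and $W_v=W-w_v$. Thus one extra hop to every destination costs player $v$ exactly $W_v$. Logarithms are to base $2$.

### 2.1 Basic model

**Definition 1.** The cost of player $i$ is
$$C(i)=c_i\deg(i)+\sum_j w_j\,d(i,j),$$
where $d$ is the hop distance. The social cost is $\mathcal S=\sum_iC(i)$, and its minimum is $\mathcal S_{optimal}$.

The next definition combines Dynamic Rules #1 and #2a of [10].

**Definition 2.** In its turn, player $v$ carries out a *plan*, which is a finite sequence of acts. In each act it removes one of its links or offers a link to another player. An offer that joins two components of the current network is accepted. Any other offer is accepted if and only if it strictly lowers the recipient's current cost. A set is *attainable* if some plan ends with it as the set of $v$'s neighbors.

The graph $H$ obtained by deleting $v$ does not change during the turn. If $v$ has neighbor set $R$, its cost is
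$$F(R)=c_v|R|+\sum_{x\ne v}w_x\bigl(1+d_H(R,x)\bigr).$$
If no consent were needed, $v$ would pay $F^*=\min_RF(R)$.

**Definition 3.** A connected network is a *rest point* if no player has an attainable set that lowers its cost. We denote by $PoA(N)$ the supremum of $\mathcal S/\mathcal S_{optimal}$ over all rest points of games with at most $N$ players and a common link cost.

### 2.2 Utility transfer

When transfers are allowed, we use the price of Preference Order #1 in [10].

**Definition 4.** With transfers, $v$ obtains a link to $u$ by paying the non-refundable lump sum $\max\{\Delta C(u),0\}$, where $\Delta C(u)$ is the change that the link causes in $u$'s cost. A link that joins two components requires no payment. The *outlay* of a plan is the final cost of $v$ plus all its payments.

Transfers appear only in Section 3, and only where we say so.

## 3 A single turn - The price of consent

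We first show how to choose and order the offers. We then show that the resulting bounds cannot be improved.

### 3.1 Ordering the offers

A partner values a link to $v$ mainly for the access it gives to $v$'s other neighbors. The difficulty is that the partner may already enjoy this access through a nearby neighbor of $v$. The following bound accounts for this.

**Lemma 5.** Let $R$ be the current neighbor set of $v$, and let $u\notin R$ be in a component of $H$ that meets $R$. Let $s\in R$ be nearest to $u$ in $H$. For every subset $X$ of this component, the link $uv$ lowers the distance cost of $u$ by at least
$$w_v+\sum_{x\in X}w_x\bigl(d_H(u,x)-d_H(s,x)-2\bigr).$$

*Proof.* Before the link is added, a path from $u$ to $x$ either avoids $v$ or has length at least $d_H(u,s)+2+d_H(R,x)$. Afterwards, the distance is at most $2+d_H(R,x)$. It therefore drops by at least
$$\min\{d_H(u,x)-2-d_H(R,x),\ d_H(u,s)\}.$$
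Both terms are at least $d_H(u,x)-d_H(s,x)-2$, the second by the triangle inequality. The distance to $v$ drops by at least one, and no distance grows. ∎

The plan is built as follows. The player goes through the partners it wants and keeps a candidate only if it is markedly better, for its own destinations, than those kept so far. Every earlier partner then wants access to every later one. Accordingly, the player makes its offers in *reverse* order.

**Theorem 6.** Consider any network, any weights, and a player $v$ such that $c_u\le c_v+w_v$ for all $u$. Let $O$ be any set with $F(O)<\infty$.

a) Some attainable set $S\subseteq O$ satisfies $F(S)\le F(O)+2W_v$.

b) With transfers, some plan has outlay at most $F(O)+W_v$.

Both plans can be computed from $O$ in polynomial time.

*Proof.* Put $\theta=2$ for (a) and $\theta=1$ for (b). Assign each $x\neq v$ to a member of $O$ nearest to it in $H$. Write $O=\{u_1,\dots,u_m\}$, let $X_j$ be the set assigned to $u_j$, and choose the numbering so that $w(X_1)\ge\dots\ge w(X_m)$.

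Start with $S=\emptyset$, where $d_H(\emptyset,x)=\infty$. For $j=1,\dots,m$, add $u_j$ to $S$ if
$$\sum_{x\in X_j}w_x\bigl(d_H(S,x)-d_H(u_j,x)\bigr)>c_v+\theta\,w(X_j).\tag{1}$$
Omitting $u_j$ saves $c_v$. Since $S$ only grows, the distance cost on $X_j$ rises by at most $c_v+\theta w(X_j)$. Hence the final set satisfies
$$F(S)\le F(O)+\theta\sum_{u_j\notin S}w(X_j).\tag{2}$$

Now $v$ removes all its links and approaches the members of $S$ in decreasing order of index. Consider the offer to $u_i$. If $v$ has no neighbor in the component of $u_i$ in $H$, the offer is accepted without payment.

Otherwise, let $u_j$ be a current neighbor of $v$ nearest to $u_i$. Then $j>i$, so $u_i$ was already in $S$ when $u_j$ passed test (1). Therefore
$$\sum_{x\in X_j}w_x\bigl(d_H(u_i,x)-d_H(u_j,x)\bigr)>c_v+\theta\,w(X_j).$$
Lemma 5, with $X=X_j$, gives
$$\Delta C(u_i)<c_{u_i}-w_v-c_v+(2-\theta)\,w(X_j)\le(2-\theta)\,w(X_i).$$
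For $\theta=2$, every offer is accepted, and (2) proves (a). For $\theta=1$, the payment to $u_i$ is at most $w(X_i)$. Adding these payments to (2) proves (b). ∎

The hypothesis holds for a common link cost. It also holds for every player of the two-type game of [10] when $c_A\le c_B<A$.

The threat is essential. Under Rule #2b of [10], every single act must benefit the player. On a path of identical players with $c=N^2$, an end player then cannot move, although attaching to the middle would save it about $N/4$ hops per destination.

**Corollary 7.** With a common link cost, a player can attain cost at most $3F^*$, and with transfers an outlay of at most $\frac32F^*$. For identical players with $c\ge1$, the factors are $2$ and $\frac43$.

*Proof.* Let $F(O)=F^*$. Then $F^*\ge W_v+c|O|$, which gives the factor $3$. With transfers, $v$ may also obtain all of $O$ by paying at most $c$ per link. Its loss is thus at most $\min\{W_v,c|O|\}\le F^*/2$.

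For identical players, $F^*\ge2W_v+(c-1)|O|$, which gives the factor $2$. Each payment is at most $c-1$, since the partner gets closer to $v$. The loss with transfers is thus at most $\min\{W_v,(c-1)|O|\}\le F^*/3$. ∎

### 3.2 Tightness

A plan may also use temporary links to attract partners. The following examples withstand such plans as well.

**Proposition 8.** None of the four factors in Corollary 7 can be lowered, and two types of players suffice for the first two. The constants $2$ and $1$ in Theorem 6 cannot be lowered, even for identical players.

*Proof.* In both examples, $v$ is a newly arriving player of weight $1$, and $m\to\infty$.

*Two types.* Let $H$ have $m$ major players of weight $A=m^2$. For each pair of them, add a minor player adjacent to both, and let the minor players form a clique. Then $W_v=(1+o(1))m^3$. The graph $H$ has diameter $2$. Once $v$ has a link, an offer therefore shortens only the recipient's distance to $v$, and saves it at most $2$.

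For every $s$, the sum of $2-d_H(s,x)$ over the major players $x$ equals $2$. With $O$ the set of major players, we obtain
$$F(S)\ge c|S|+3m^3-2A|S|,\qquad F(O)=cm+(1+o(1))m^3.$$

Take $c=3$. No set with two members is attainable, so $v$ pays at least $(3-o(1))m^3$, while $F(O)=(1+o(1))m^3$.

With transfers, take $c=A$. All but at most one link of the final set $S$ required a payment of at least $A-2$. Since $|S|\le m^2$, the outlay is at least $3m^3-A-2|S|=(3-o(1))m^3$, while $F(O)=(2+o(1))m^3$.

*Identical players.* Let $H$ consist of $m$ groups, each made of $m$ cliques of size $m^4$, so that $W_v=n=m^6$. Join every two cliques by one edge, in such a way that these edges form a matching. In each group, choose an unmatched player as a hub and join it to the whole group. The set $O$ of hubs has $F(O)\le cm+2n$.

The graph $H$ has diameter at most $3$. When $v$ has neighbor set $R\ne\emptyset$, an offer can shorten only the recipient's distances to $v$ and to $R$. It saves at most $3+|R|$.

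A player $s$ has $O(m^4)$ players outside its group within distance $2$. Indeed, each of them is matched, or lies in the clique of the player matched to $s$, or is that player's hub. Hence $\sum_x(3-d_H(s,x))\le2m^5+O(m^4)$, and
$$F(S)\ge c|S|+4n-|S|\bigl(2m^5+O(m^4)\bigr).$$

Take $c=5$. No set with two members is attainable, so $v$ pays at least $(4-o(1))n$, while $F(O)\le(2+o(1))n$.

With transfers, take $c=m^5$, so that $F(O)\le3n$. If $|S|\ge3m$, then $F(S)\ge c|S|+n\ge4n$. Otherwise, for each $1\le j<|S|$, the plan added a link at a moment when $|R|=j$, and paid at least $c-3m-3$ for it. Its outlay is then at least $4n-O(m^5)=(4-o(1))n$. ∎

## 4 Rest points - Static analysis

We turn from the individual loss to the social one. We begin with a benchmark in which no consent is needed, and then determine the price of anarchy of the rest points.

### 4.1 Networks without consent

A player who cannot be refused may copy the links of a better placed player. This copying argument appears in [2, Section 1.4], and it keeps the network compact.

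**Proposition 9.** Let the players be identical and $c\ge1$. If every player's cost equals its $F^*$, then $\mathcal S\le\frac32\mathcal S_{optimal}$.

*Proof.* Let $s$ have minimal cost, and let $v$ be farthest from $s$. Shortest paths from $s$ to other players avoid $v$. By taking the neighbors of $s$ as its own, $v$ would pay at most $C(s)-d(s,v)+2$. Since $C(v)\ge C(s)$, we get $d(s,v)\le2$.

Let $T$ be a breadth-first tree rooted at $s$. Any $u\neq s$ could link to $s$ and to its own children, so $C(u)\le c\deg_T(u)+3N-5$. Also, $C(s)\le c\deg_T(s)+2(N-1)$. Summing gives $\mathcal S\le2c(N-1)+3(N-1)^2$.

A connected network with $e$ links costs at least $2(c-1)e+2N(N-1)$, which is at least $2c(N-1)+2(N-1)^2$. ∎

### 4.2 Price of Anarchy

The copying argument does not survive a slack of two hops. The ball-growing method of Demaine et al. [5] does, and Theorem 6 makes it available in the bilateral game. We measure gains by weight but balls by their number of players, so that the worst-case bound does not depend on the weights.

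**Theorem 10.** Consider a rest point with arbitrary weights and a common link cost $c$.

a) If $c\ge W$, it is a star, and $\mathcal S\le\frac43\mathcal S_{optimal}$.

b) If $c<W$, then $\mathcal S\le110\cdot5^{\mu}\,\mathcal S_{optimal}$, where
$$\mu=\min\Bigl\{\sqrt{\log N},\ \frac{\log N}{\log(W/c)}\Bigr\}.$$

*Proof.* In both cases, $\mathcal S_{optimal}\ge(N-1)(2c+W)$.

a) Let $s$ minimize $\sigma(i)=\sum_jw_jd(i,j)$, and let $v$ be farthest from $s$. Player $v$ can attain $\{s\}$, at cost $c+W_v+\sigma(s)-w_vd(s,v)$. This is less than $2c+\sigma(s)$, so $v$ has a single neighbor $p$. Then $C(v)=c+W_v+\sigma(p)-w_v$, and comparing the two costs forces $d(s,v)=1$.

Thus every player other than $s$ is farthest from $s$, and is a leaf. The star costs at most $(N-1)(2c+2W)$, which proves the bound.

b) Apply Theorem 6(a) to the current neighbors of a player $v$ together with a nonempty set $X\not\ni v$. Since $v$ cannot improve,
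$$\sum_xw_x\max\{d(v,x)-1-d(X,x),\,0\}\le c|X|+2W.\tag{3}$$
Let $\lambda=W/c$, let $\rho$ be the radius of the network, and let $\nu(t)$ be the least number of players in a ball of radius $t$. We claim that, for every integer $t\ge8$ with $\rho>6t+7$,
$$\nu(5t)\ge\tfrac14\lambda t\,\nu(t).\tag{4}$$

Fix $v$, and take $u$ with $d(u,v)\ge6t+8$. Apply (3) to $u$ and the set $\{v\}$. Every $x$ within distance $3t$ of $v$ contributes at least $7w_x$, and the right-hand side is less than $3W$. So these players have total weight at most $W/2$.

Now let $X$ be a maximal set of players at distance exactly $3t+1$ from $v$ whose pairwise distances exceed $2t$. If $d(v,x)>3t$, a shortest path from $v$ to $x$ contains a player at distance $3t+1$ from $v$. By maximality, that player is within $2t$ of $X$. Hence $x$ contributes at least $tw_x$ to (3).

It follows that $tW/2\le c|X|+2W$, so $|X|\ge\lambda t/4$. The balls of radius $t$ around the members of $X$ are disjoint and lie within distance $5t$ of $v$. This proves (4).

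Put $t_i=8\cdot5^i$, and let $m\ge0$ be the least index with $\rho\le6t_m+7$. By (4),
$$N\ge\prod_{i<m}2\lambda5^i\ge\lambda^m2^{m^2}.$$
Thus $m\le\mu$ and $\rho\le55\cdot5^\mu$.

Finally, as in [1, 7], let $T$ be a breadth-first tree rooted at a center. Each player $v$ could remove its links outside $T$, so $C(v)\le c\deg_T(v)+2\rho W_v$. Summing gives $\mathcal S\le(N-1)(2c+2\rho W)\le2\rho\,\mathcal S_{optimal}$. ∎

In particular, for fixed $\varepsilon>0$, the ratio is bounded whenever $c\le W/N^{\varepsilon}$. The next theorem shows that the general bound is tight up to the constant in the exponent.

**Theorem 11.** For every sufficiently large $k$, there is a game with $N_k$ identical players, where $\log N_k=(16+o(1))k^2$ and $c=N_k/4^{k+1}$, that has a rest point with
$$\mathcal S/\mathcal S_{optimal}\ge(1-o(1))\,2^{k-1}.$$
Consequently,
$$2^{(1/4-o(1))\sqrt{\log N}}\le PoA(N)\le110\cdot5^{\sqrt{\log N}}.$$

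The proof is in the appendix, and its idea is as follows. We build a network of degree about $2q$, where $q=4^k$, in which almost all distances equal $2^k+3$. Every link saves each of its ends order $N/q$ hops, whereas a new link would save far less. At a link cost between these two values, nobody drops a link and nobody accepts a new one. A player who disconnects itself obtains its one forced link and is then refused by everyone, which leaves it a full hop worse off.

## 5 Conclusions

What is the right to refuse a link worth? With a common link cost, it costs a player who can threaten and plan at most two hops per destination, however large the network. Monetary transfers halve this bound.

The social effect is much larger. For identical players, consent raises the worst-case price of anarchy from at most $3/2$ to $2^{\Theta(\sqrt{\log N})}$. Forbidding the threat as well leaves pairwise stability, and raises it to $\Theta(\sqrt N)$.

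Our poor rest points have no major players, and we do not claim that they arise by growth from scratch. They are thus consistent with the convergence results of [10]. It remains open which rest points are reached from a given initial network, and whether the lower bound persists when plans may include payments.

## Appendix: Detailed proof of Theorem 11

Throughout, $k$ is sufficiently large, and
$$q=4^k,\qquad r=q^2+q+1,\qquad K=2k,\qquad\Lambda=2(K+2)(2K+1),$$
$$M=2^{k-1}-1,\qquad\ell=2M+5=2^k+3.$$

Each player will carry a word and two pointers. Travelling to a typical destination takes two steps to set a pointer, $2M+1$ steps to rewrite the word, and two more steps at the far end. Every link moves one pointer, which makes it the only correct first step for many destinations. The same link may also update the word and the data attached to the other pointer.

### A.1 Preliminaries

The alphabet consists of two disjoint copies $\mathcal A_1,\mathcal A_2$ of $\mathbb Z_r$, called *sides*. The Sierpiński graph [8] has the words of length $k$ as vertices. Its edges are $\{\alpha ab^j,\alpha ba^j\}$, where $a\ne b$ are letters, $0\le j<k$, and $\alpha$ is a prefix of length $k-1-j$.

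The *head* of a word is its first letter. The *mass* of a letter $z$ in a word $y$ is $m_z(y)=\sum_{i:y_i=z}2^{k-i}$. The total mass of a word is $2M+1$.

**Lemma 12.**

a) A word has at most one neighbor that differs from it before the last position.

b) Along an edge, one unit of mass passes from one letter to another. The head changes only along the edges $\{ab^{k-1},ba^{k-1}\}$.

c) If $y$ has head $a$ and $z$ is any letter, some walk of at most $M$ steps leads from $y$ to $az^{k-1}$ using only $z$ and the letters of $y$.

*Proof.* If $j\ge1$, then $j$ is the length of the final run of equal letters, which gives (a). Part (b) is immediate from the form of the edges.

For (c), we show by induction that a suffix $b\beta$ of length $i$ can be turned into $z^i$ in at most $2^i-1$ steps. First turn $\beta$ into $z^{i-1}$. If $b\ne z$, cross to $zb^{i-1}$ and then turn $b^{i-1}$ into $z^{i-1}$. Taking $i=k-1$ proves (c). ∎

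Since $q$ is a prime power, Singer's theorem [13] gives a set $D\subset\mathbb Z_r$ of size $q+1$ such that every nonzero residue is $\delta-\delta'$ for exactly one ordered pair $\delta,\delta'\in D$. For a sign $\varphi\in\{+,-\}$, let $P^\varphi$ be the graph on $\mathbb Z_r$ in which distinct $a,b$ are adjacent if $a+b\in\varphi D$. These are two copies of the classical polarity graph. We denote neighborhoods in $P^\varphi$ by $\Gamma^\varphi$.

**Lemma 13.**

a) All degrees in $P^\varphi$ are $q$ or $q+1$. Two distinct vertices have at most one common neighbor, and exactly one if they are not adjacent.

b) $|\Gamma^+(a)\cap\Gamma^-(b)|\le2$ for all $a,b$.

c) The edges of $P^\varphi$ can be colored with $\Lambda$ colors so that, for all $a,b$ and every sequence of six colors, some walk from $a$ to $b$ has this color sequence.

*Proof.* a) We have $\Gamma^\varphi(a)=(\varphi D-a)\setminus\{a\}$. For $a\ne b$, the sets $\varphi D-a$ and $\varphi D-b$ share exactly one element. If it is $a$ or $b$, the two vertices are adjacent.

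b) A common element gives a solution of $\delta+\delta'=a-b$ in $D$. By uniqueness of differences, any other solution is $(\delta',\delta)$.

c) Let $a,b$ be distinct and not adjacent. At least $q-1$ neighbors $s$ of $a$ are not adjacent to $b$. Each has a unique common neighbor $t(s)$ with $b$. The vertices $t(s)$ are distinct, since two neighbors of $a$ have no common neighbor except $a$. No $t(s)$ is among the chosen vertices $s$. So the paths $a,s,t(s),b$ are edge-disjoint.

Color the edges independently and uniformly. The probability that some such pair lacks a path with some sequence of three colors is at most $r^2\Lambda^3(1-\Lambda^{-3})^{q-1}<1$. Fix a coloring in which this does not happen. For six colors and arbitrary $a,b$, pass through a vertex that is distinct from both and adjacent to neither. ∎

We use these colored graphs on both sides of the alphabet.

### A.2 The network

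A *register* on side $\tau$ consists of a *store* $Q_\tau\subset\mathcal A_\tau$ of size $K$, a *pointer* $p_\tau\in\mathcal A_\tau$, and a sign $\varphi_\tau$. It *holds* the letters of $Q_\tau\cup\{p_\tau\}$. Its *line* is $\Gamma^{\varphi_\tau}(p_\tau)\subset\mathcal A_\tau$.

An *exchange* reverses the sign. If $p_\tau\notin Q_\tau$, it may in addition swap the pointer with one letter of the store. Two registers are *related* if they are equal or differ by an exchange. This relation is symmetric, related registers hold the same letters, and each register is related to at most $K+2$ registers.

A **player** consists of one register on each side and a word in $(Q_1\cup Q_2)^k$. The number of players is
$$N=N_k=\Bigl(2r\binom rK\Bigr)^2(2K)^k,$$
so $\log N=16k^2+O(k\log k)$.

A *$\tau$-frame* is a player whose pointer $p_\tau$ has been erased. Two distinct $\tau$-frames are *compatible* if they have the same $Q_\tau$ and $\varphi_\tau$, their registers on the other side are related, and their words are equal or adjacent.

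By Lemma 12(a), the compatibility graph has degree at most $(K+2)(2K+1)=\Lambda/2$. Color its edges properly with $\Lambda$ colors. Let $\pi_j(f)$ be the frame joined to $f$ in color $j$, or $f$ itself if there is none. Each $\pi_j$ is an involution, and each frame is fixed by some $\pi_j$.

For every $\tau$-frame $f$ and every edge $pp'$ of $P^{\varphi_\tau}$, of color $j$, we place a **$\tau$-link** between the players
$$(f,p)\quad\text{and}\quad(\pi_j(f),p').$$
This defines the network $G$. A player has exactly one $\tau$-link for each letter of its line on side $\tau$, so its degree is at most $2q+2$. No link is of both kinds, since a $1$-link changes $p_1$ without changing $\varphi_1$, which a $2$-link cannot do.

Lemma 13(c) provides two ways of moving in $G$.

- *Step.* One $\tau$-link can keep the $\tau$-frame, or replace it by any compatible frame. The pointer $p_\tau$ moves in a way we do not control.
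- *Steering.* Six $\tau$-links can perform any six such steps and leave $p_\tau$ at any prescribed letter.

### A.3 Distances

The head of a player is the head of its word. A player is *interior* if the letters in positions $2,\dots,k-2$ of its word are not all equal. In that case, every letter other than the head has mass at most $M-4$.

**Lemma 14.** Let $x$ be interior with head $z$. If $v$ does not hold $z$, then $d(v,x)\le\ell$.

*Proof.* Let $z$ be on side $\tau$. By Lemma 13(a), at most two $\tau$-links lead from $v$ to a player $v'$ with pointer $z$. These links keep $Q_\tau$, so the word $y$ of $v'$ has a head $a\ne z$.

Likewise, at most two links lead from $x$ to a player $x'$ that has $a$ as a pointer. Since $x$ is interior, Lemma 12(b) shows that the word $y'$ of $x'$ still has head $z$. It suffices to join $v'$ to $x'$ by $2M+1$ links.

Let $U$ consist of $z$ and the letters of $y$, and let $U'$ consist of $a$ and the letters of $y'$. Every letter of $U\cup U'$ occurs in $y$ or $y'$, so $|U\cup U'|\le K$. By Lemma 12(c), there is a sequence of words
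$$y=y^0,\ \dots,\ y^M=az^{k-1},\quad y^{M+1}=za^{k-1},\ \dots,\ y^{2M+1}=y',$$
in which consecutive words are equal or adjacent. Its first half uses only $U$, and its second half uses only $U'$. Every link of our walk will advance one place in this sequence.

The first link, taken on the side opposite to $z$, exchanges $z$ into its store in place of a letter not in $y$. It leads to a player $v''$ with word $y^1$ whose stores contain $U$. Symmetrically, $x'$ has a neighbor $x''$ with word $y^{2M}$ whose stores contain $U'$. Here no exchange is needed if $a$ is already stored.

It remains to travel from $v''$ to $x''$. Any unstored letter can replace a chosen stored letter of its side within seven links: steer the pointer to it, then exchange it by a step on the other side. We proceed in three phases.

1. Load the missing letters of $U'$, evicting only letters outside $U\cup U'$. This is possible because $|U\cup U'|\le K$. It takes $O(k)$ links.
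2. Take steps that advance the word and keep the stores and signs.
3. Load the missing letters of the stores of $x''$, evicting only letters outside these stores. Then use two steps to correct the signs, and twelve links to steer the two pointers, one after the other.

Phase 3 takes at most $14K+14$ links, and its exact length is known after phase 1. Choose the length of phase 2 so that phase 3 ends at the word $y^{2M}$. For large $k$, phase 1 lies in the first half of the sequence and phase 3 in the second. Every word on the way therefore uses only stored letters, and the walk ends at $x''$. ∎

For the lower bound, define the *level* of a letter $z$ at a player $v$ with word $y$ by
$$h_v(z)=\begin{cases}2+m_z(y)&\text{if $v$ holds $z$,}\\1&\text{if $z$ is on a line of $v$ and is not held,}\\0&\text{otherwise.}\end{cases}$$
Along a link, $h(z)$ changes by at most one. If both ends hold $z$, this is Lemma 12(b). If neither does, it is clear. If exactly one does, then $z$ is the moving pointer at that end and is not stored. Its level there is $2$, and it lies on the line of the other end.

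**Lemma 15.** Let $x$ be interior with head $z$, and suppose that $v$ does not hold $z$. Every walk from $v$ to $x$ whose second player is $v_1$ has length at least
$$\ell+1-h_{v_1}(z)-\max_bh_x(b),$$
where $b$ ranges over the letters of the word of $v$.

*Proof.* At some point the head becomes $z$. So the walk passes from a player $s$ with word $bz^{k-1}$ to a player $s'$ with word $zb^{k-1}$, for some $b\ne z$. Here $s\neq v$ and $h_s(z)=h_{s'}(b)=M+2$.

If $b$ occurs in the word of $v$, the length is at least
$$1+\bigl(M+2-h_{v_1}(z)\bigr)+1+\bigl(M+2-h_x(b)\bigr),$$
as required.

Otherwise, the total mass of $b$ and $z$ rises from $0$ at $v$ to $2M+1$ at $s$. The mass of $b$ then falls from $M$ at $s'$ to at most $M-4$ at $x$. The length is at least $(2M+1)+1+4=\ell+1$. ∎

Borrowing a term from [2], call $x$ a *private target* of the link $vu$, seen from $v$, if every shortest path from $v$ to $x$ begins with this link.

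**Lemma 16.** The following hold uniformly over all players $v$.

a) All but $O(k^2/q^2)N$ players are at distance $\ell-1$ or $\ell$ from $v$. All but $O(k/q)N$ are at distance exactly $\ell$.

b) Every link of $v$ has at least $N/(3q)$ private targets, seen from $v$.

*Proof.* Choose a player $x$ uniformly. Its head $z$ is uniform over the $2r$ letters and is independent of its pointers and signs.

Call $x$ *typical* if it is interior, $v$ does not hold $z$, and $x$ holds no letter of the word of $v$. The probability that $x$ is not typical is at most
$$(2K)^{4-k}+\frac{K+1}{r}+\frac{k(K+1)}r=O(k^2/q^2).$$

Let $E_1$ be the event that $z$ lies on a line of $v$. Let $E_2$ be the event that some letter of the word of $v$ lies on a line of $x$. These events are independent, and their probabilities are at most $1/q$ and $k/q$.

For typical $x$, Lemmas 14 and 15, together with $h_{v_1}(z)\le h_v(z)+1$, give
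$$\ell-\mathbf 1_{E_1}-\mathbf 1_{E_2}\le d(v,x)\le\ell.$$
This proves (a).

For (b), let $vu$ be a $\tau$-link. Let $(Q,p,\varphi)$ be the register of $v$ on side $\tau$, and let $p'$ be the pointer of $u$ on that side. Obtain $Z$ from $\Gamma^\varphi(p')$ by deleting the letters of
$$Q\cup\{p\}\ \cup\ \Gamma^\varphi(p)\ \cup\bigcup_{s\in Q\cup\{p\}}\Gamma^{-\varphi}(s).$$
By Lemma 13(a) and (b), $|Z|\ge q-3K-4$.

Every letter of $Z$ has level $0$ at $v$. It also has level $0$ at every neighbor $v_1\ne u$ of $v$, for the following reasons.

- If $vv_1$ is a $\tau$-link, then $v_1$ has store $Q$ and a pointer in $\Gamma^\varphi(p)\setminus\{p'\}$. Its line meets $\Gamma^\varphi(p')$ only in $p$.
- Otherwise, the register of $v_1$ on side $\tau$ is related to $(Q,p,\varphi)$. All the letters it holds, and its whole line, were deleted.

Suppose that $x$ is typical, $z\in Z$, and $E_2$ fails. Then $d(v,x)\le\ell$, while by Lemma 15 every walk that does not begin with $vu$ has length at least $\ell+1$. So $x$ is a private target. This happens with probability at least
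$$\frac{|Z|}{2r}\Bigl(1-\frac kq\Bigr)-O\Bigl(\frac{k^2}{q^2}\Bigr)=\frac{1-o(1)}{2q}.\qquad∎$$

### A.4 Stability

*Proof of Theorem 11.* Set $c=N/(4q)$. By Lemma 16(a), $G$ is connected. Let $X(u)$ be the set of players whose distance from $u$ is neither $\ell-1$ nor $\ell$. Then $|X(u)|\le\eta N$, where $\eta=O(k^2/q^2)$. Fix the active player $v$, let $R_0$ be its neighbor set, and let $H=G-v$.

*Distances in $H$.* For $u\ne v$, put $\bar u=u$ if $u\notin R_0$. If $u\in R_0$, let $\bar u$ be a neighbor of $u$ at distance $2$ from $v$, which exists by Lemma 16(b).

Let $x\notin X(\bar u)\cup X(v)$. A path from $\bar u$ to $x$ through $v$ has length at least $2+(\ell-1)$, so it is not shortest. Hence, for such $x$,
$$d_H(u,x)\le\ell\ \text{ if }u\notin R_0,\qquad d_H(u,x)\le\ell+1\ \text{ if }u\in R_0.\tag{5}$$
Any two players of $H$ share such an $x$, so $H$ has diameter at most $2\ell+2$. Whenever $v$ has a link, all distances are therefore at most $3\ell$.

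*Attainable sets.* Consider an offer to $u$, made when $v$ has neighbor set $R$, in either of two cases.

1. Suppose that $\emptyset\ne R\subseteq R_0$ and $u\notin R_0$. For $x\notin X(u)\cup X(v)$, a path from $u$ through the new link has length at least $1+d_G(v,x)\ge\ell$. By (5), it saves nothing.
2. Suppose that $R=\{s\}$, for any $s$. For $x\notin X(\bar u)\cup X(v)\cup X(s)$, a path through the new link has length at least $2+d_G(s,x)\ge\ell+1$. Again it saves nothing.

In both cases, $u$ saves at most $9\eta\ell N=O(k^22^k/q^2)N<c$, and refuses. By induction over the acts of a plan, every attainable set is a subset of $R_0$ or a singleton.

*No attainable set is an improvement.* Each link removed from $R_0$ saves $c$, but lengthens the routes to at least $N/(3q)>c$ private targets. Different links have disjoint sets of private targets. So every proper subset of $R_0$ is worse than $R_0$.

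For a singleton, Lemma 16(a) gives
$$F(\{s\})\ge(\ell+1)\bigl(N-1-O(k/q)N\bigr)=(\ell+1-o(1))N,$$
whereas
$$F(R_0)\le(2q+2)c+\ell N+3\ell\eta N=\bigl(\ell+\tfrac12+o(1)\bigr)N.$$
Thus $G$ is a rest point.

*Social cost.* By Lemma 16(a), $\mathcal S\ge(1-o(1))\ell N^2$. A star costs $2(N-1)(c+N-1)=(2+o(1))N^2$. The ratio is therefore at least $(1-o(1))2^{k-1}$.

For a general bound $N$ on the number of players, the largest $k$ with $N_k\le N$ is $(\frac14+o(1))\sqrt{\log N}$. This gives the lower bound on $PoA(N)$, and Theorem 10 gives the upper bound. ∎
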